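\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\la}{\lambda}
\newcommand{\vep}{\varepsilon}

\title{LIMIT LAWS IN THE STOCHASTIC VERSION\\ OF THE ERD\H{O}S--R\'ENYI THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the asymptotic distribution of the maximum of $n$ overlapping partial sums whose lengths are i.i.d., of size $o(n)$, and otherwise arbitrarily distributed. The summands are centered, with finite variance and an exponential moment, and the level lies in the Cram\'er range. We also give a necessary and sufficient condition for the overlaps to be negligible. In Khorunzhy's setting, when the equation for the limit has an interior root, we sharpen his law of large numbers to exact almost sure fluctuations and, for non-lattice summands, to a Gumbel law. For Poisson lengths with mean $p$ and non-lattice or Bernoulli summands with a third moment, the overlaps begin to matter at $p\sim\log^2n/(2\log\log n)$. For scale families of lengths with a power tail of index $\nu>1$, the critical order of $p$ is $n^{1/\nu}$ and not $\log n$, which answers a question of Khorunzhy.
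\end{abstract}

\section{Introduction}

Let $\xi_j$, $j\in\Z$, be non-degenerate i.i.d.\ random variables such that, for some $\tau_+\in(0,\infty]$,
\[
\E\xi=0,\qquad \phi(\tau)=\E e^{\tau\xi}<\infty\quad\text{for } 0\le\tau<\tau_+ . \tag{1.1}
\]
Put $K=\log\phi$, and let $D$ be the Legendre transform of $K$. For an integer interval $I=(u,v]$ we write $S(I)=\xi_{u+1}+\dots+\xi_v$, and we set $S_l=S(0,l]$. The theorem of Erd\H{o}s and R\'enyi \cite{ER} states that if $D(\alpha)=1/C$ and $k=[C\log n]$, then
\[
k^{-1}\max_{1\le i\le n}S(i,i+k]\to\alpha\quad\text{with probability 1}.
\]

For non-random lengths much more is known. The exact almost sure rate was found in \cite{DDL,DD}. The distribution of the maximum was studied by Koml\'os and Tusn\'ady \cite{KT}, and later in \cite{P,N,Ko,PK}. Kabluchko and Wang \cite{KW} obtained the limit law for the maximum of standardized sums over all intervals. Maxima of independent sums are treated in \cite{MY}.

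Motivated by sparse random matrices, Khorunzhy \cite{K} made the lengths random. Let $\la_i$, $i\in\Z$, be i.i.d.\ non-negative integers with law $q$, independent of the $\xi_j$. We call $w_i=(i,i+\la_i]$ a \emph{window} and put
\[
X_i=S(w_i),\qquad M_n=\max_{1\le i\le n}X_i .
\]
(The sums in \cite{K} have $\la_i+1$ terms, which only shifts $q$.) Suppose that $\E\la=p$ and
\[
p^{-1}\log\E e^{t\la}\to\chi(t)\quad\text{as }p\to\infty,\qquad 0\le t<t_+, \tag{1.2}
\]
where $\chi$ is sufficiently regular and has Legendre transform $f$. The main theorem of \cite{K} says that for $p=C\log n$, with probability 1,
\[
M_n/p\to\tilde\alpha,\qquad\text{where}\quad \inf_y\,[f(y)+yD(\tilde\alpha/y)]=1/C . \tag{1.3}
\]
Its relation to the Random Energy Model is discussed in \cite{K2}. We know of no finer result on $M_n$. The paper \cite{K} ends with the question whether $p\sim\log n$ remains critical when $\la$ has no second moment.

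In this paper we replace (1.3) by an asymptotic formula for the distribution of $M_n$, and we drop both (1.2) and the restriction $p\asymp\log n$. Theorem 2.1 allows any law of lengths of size $o(n)$. It requires $\E\xi^2<\infty$ and a level in the Cram\'er range. Theorem 2.2 returns to the setting (1.2) and gives the fluctuations in (1.3) when $\tilde\alpha$ is given by an interior root. In Section 4 we treat Poisson and heavy-tailed lengths, and answer the question of \cite{K} in the negative.

\section{Main result and discussion}

Assume (1.1), $\sigma^2=\E\xi^2<\infty$ and $\la\le m$. Fix $\tau_1\in(0,\tau_+)$ and put $a=K'(\tau_1)$. All the following quantities depend on a level $x>0$. Let
\[
P_l=\Pr\{S_l>x\},\qquad \pi=\pi(x)=\sum_lq(l)P_l,\qquad \pi_-=\sum_{l<x/a}q(l)P_l .
\]
We call a length $l\ge x/a$, or a window of such a length, \emph{admissible}. For admissible $l$ define $\tau(l)\in(0,\tau_1]$ by $K'(\tau(l))=x/l$, and put
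\[
h(l)=\frac{x^2}{l},\qquad s(l)=\Big\lceil\min\Big(l,\frac{l^2}{x^2}\Big)\Big\rceil,\qquad
R(l)=\Big\lfloor\frac{l}{3+\sqrt{h(l)}}\Big\rfloor .
\]
We divide the admissible lengths into \emph{cells} $B_k=[l_k,l_{k+1})$, where $l_0=\lceil x/a\rceil$, $s_k=s(l_k)$ and $l_{k+1}=l_k+s_k$. Set
\[
\rho_k=s_k\,q(B_k),\qquad \pi_k=\sum_{l\in B_k}q(l)P_l,\qquad V=\sum_k\frac{\pi_k}{1+\rho_k}. \tag{2.1}
\]

Let $w_i$ be admissible. Another window $w_j$ is a \emph{neighbour} of $w_i$ if each of its ends is within $R(\la_i)$ of the corresponding end of $w_i$. We call $w_i$ a \emph{leader} if $X_i\ge X_j$ for all its neighbours, with strict inequality when $j<i$.

Let $\Pr_{l,\tau}$ be the law under which $\la_0=l$, the variables $\xi_1,\dots,\xi_l$ are i.i.d.\ with the tilted distribution $e^{\tau v}\Pr\{\xi\in dv\}/\phi(\tau)$, and everything else is unchanged. Put
\[
\theta_l=\Pr\nolimits_{l,\tau(l)}\{w_0\text{ is a leader}\},\qquad \Theta=\sum_{l\ge x/a}q(l)\,\theta_l\,P_l . \tag{2.2}
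\]

\medskip\noindent
{\bf Theorem 2.1.} {\it Assume (1.1), $\E\xi^2<\infty$, and let $q$ be any law on $\{0,\dots,m\}$.

{\bf i)} There are constants $c,A,x_0>0$, depending only on $\tau_1$ and the law of $\xi$, such that for $x\ge x_0$ and $n\ge2m$
\[
1-AnV-n\pi_-\le\Pr\{M_n\le x\}\le\exp\{-cn\min(V,1/m)\}. \tag{2.3}
\]

Now let $q$, $m$ and $x$ depend on $n$ in such a way that
\[
m=o(n),\qquad x\to\infty,\qquad n\pi_-\to0 . \tag{2.4}
\]

{\bf ii)} If $nV\to\infty$, then $\Pr\{M_n\le x\}\to0$. If $nV$ is bounded, then $n\Theta$ is bounded and
\[
\Pr\{M_n\le x\}=e^{-n\Theta}+o(1). \tag{2.5}
\]

{\bf iii)} Let $n\pi$ be bounded. Then $\Pr\{M_n\le x\}=e^{-n\pi}+o(1)$, as for $n$ independent random sums, if and only if
\[
n\sum_k\pi_k\min(1,\rho_k)\to0 . \tag{2.6}
\]}

Unbounded lengths are covered whenever $n\Pr\{\la>m\}\to0$ for some $m=o(n)$: one replaces the lengths greater than $m$ by $0$. The last condition in (2.4) is what we mean by the Cram\'er range. It says that windows too short to reach $x$ with average at most $a$ play no role. By Chebyshev's inequality,
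\[
P_l\le\exp\{-x(\tau_1-K(\tau_1)/a)\}=e^{-cx}\quad\text{for }l<x/a, \tag{2.7}
\]
so the condition is automatic when $x/\log n\to\infty$.

The number $\rho_k$ is, roughly, the mean number of windows whose sums are strongly tied to that of a given high window with length in $B_k$. If $m=O(\log n)$ and $x\asymp\log n$, the cells have bounded size. Then (2.6) holds as soon as $\max_{l\ge1}q(l)\to0$, however irregular $q$ may be.

The opposite case is that of a constant length $l$, considered in \cite{KT,P,N,Ko,PK}. Let $Z$ be the random walk with steps $\xi-\tilde\xi$, where $\tilde\xi$ is an independent tilted variable. Then (2.2) becomes
\[
\theta_l=\Pr\{Z_j<0,\ 1\le j\le R(l)\}\,\Pr\{Z_j\le0,\ 1\le j\le R(l)\}.
\]
In general $\theta_l$ may tend to zero, so (2.5) requires control of relative errors, uniformly in $q$.

We now return to the setting of \cite{K}. For almost sure statements the lengths $\la_i^{(p)}$, $p=1,2,\dots$, must be defined jointly. We assume that the sequences $(\la_i^{(p)})_p$ are i.i.d.\ in $i$ and independent of the $\xi_j$. The dependence on $p$ is arbitrary. No second moment of $\xi$ is needed here.

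\medskip\noindent
{\bf Theorem 2.2.} {\it Assume (1.1) and (1.2), with $\chi$ differentiable and strictly convex. Let $p=[C\log n]$ and $\Psi=\chi\circ K$. Suppose that
\[
\tau_*\Psi'(\tau_*)-\Psi(\tau_*)=1/C \tag{2.8}
\]
for some $\tau_*\in(0,\tau_+)$ with $K(\tau_*)<t_+$. Put $b_n=\inf\{x:n\pi(x)\le1\}$. Then $b_n/p\to\tilde\alpha=\Psi'(\tau_*)$, and:

{\bf i)} The sequence $M_n-b_n$ is tight, and $\sup_x|\Pr\{M_n\le x\}-e^{-n\pi(x)}|\to0$. If $\xi$ is non-lattice, then
\[
\Pr\{\tau_*(M_n-b_n)\le u\}\to\exp(-e^{-u}).
\]

{\bf ii)} With probability 1,
\[
\liminf_{n\to\infty}\frac{M_n-b_n}{\log\log n}=0,\qquad
\limsup_{n\to\infty}\frac{M_n-b_n}{\log\log n}=\frac1{\tau_*}.
\]}

This $\tilde\alpha$ is the one in (1.3). Indeed, $f(y)+yD(\tilde\alpha/y)\ge\tau_*\tilde\alpha-\Psi(\tau_*)$, with equality at $y=\chi'(K(\tau_*))$. Theorem 2.2 makes no claim when (2.8) has no root. In the main example of \cite{K}, Bernoulli summands $\pm1$ with Poisson lengths, we have $\Psi=\cosh-1$, and the root exists for every $C>0$.

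Several of our tools are classical. Exponential tilting combined with a local limit theorem goes back to Cram\'er and to Bahadur and Ranga Rao \cite{BR}. The discretization and the estimate for two overlapping sums follow the double sum method of Pickands \cite{Pi}, as used in \cite{PK,KW}. Counting clusters through their highest points is also a familiar device; see \cite{DY} for related representations of Pickands constants. Uniformity in $q$ comes from two steps. We charge each interaction of two windows to the longer one, and we estimate the errors only after summing over a cell.

\section{Proof of Theorems 2.1 and 2.2}

Fix $\tau_2\in(\tau_1,\tau_+)$. In the proof of Theorem 2.1, the constants $c>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $\tau_1$, $\tau_2$ and the law of $\xi$. We always take $x$ large. Since $K''\asymp1$ on $[0,\tau_2]$, for admissible $l$ and $\tau=\tau(l)$ we have
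\[
\tau\asymp x/l,\quad l\tau^2\asymp h(l),\quad s(l)\tau^2\lesssim1;\qquad
s(l)\asymp\tau^{-2}\asymp l/h(l)\ \text{ if }h(l)\ge1 . \tag{3.1}
\]
An interval $I$ is \emph{high} if $S(I)>x$. We write $\gamma_r=\Pr\{M_r>x\}$.

We shall use the following elementary fact. If intervals $w,w'$ intersect and $|w'|\le|w|$, then their left ends, their right ends and their lengths each differ by at most $|w\setminus w'|$.

\subsection*{Auxiliary estimates}

Let $S^*(I)$ be the maximum of $S(J)$ over all intervals $J\subset I$, including the empty one. By the central limit theorem, $c_0=\inf_j\Pr\{S_j\ge0\}>0$. The next lemma combines L\'evy's maximal inequality with the inequality of Harris \cite{H}, by which increasing events of independent variables are positively correlated.

\medskip\noindent
{\bf Lemma 3.1.} {\it For every real $y$ and every event $F$ that is increasing in the $\xi_j$,}
\[
\Pr\{S^*(I)>y,\ F\}\le c_0^{-2}\Pr\{S(I)>y,\ F\}.
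\]

\noindent{\it Proof.} Let $I=(u_0,v_0]$. Take the least $v$ such that $S(u,v]>y$ for some $u\in[u_0,v]$, and condition on the $\xi_j$ with $j\le v$. Both $F$ and $\{S(v,v_0]\ge0\}$ are increasing in the remaining variables. Hence
\[
\Pr\Big\{\max_{u_0\le u\le v_0}S(u,v_0]>y,\ F\Big\}\ge c_0\Pr\{S^*(I)>y,\ F\}.
\]
Now take the largest $u$ with $S(u,v_0]>y$, and repeat the argument to the left. \hfill$\Box$

\medskip
For $0<\tau\le\tau_2$ put $g_k(y)=\E_{k,\tau}[e^{-\tau(S_k-y)};S_k>y]$. Then
\[
\Pr\{S_k>y\}=\phi(\tau)^ke^{-\tau y}g_k(y). \tag{3.2}
\]
The tilted laws with $0\le\tau\le\tau_2$ have a common support, uniformly integrable squares and jointly continuous characteristic functions. Therefore the local limit theorems of Gnedenko and Stone hold uniformly in $\tau$ (see \cite{St} and \cite[Section 8.7]{B}).

To state them, let $n_k$ be the normal density with mean $kK'(\tau)$ and variance $kK''(\tau)$. If $\xi$ is non-lattice and $\Delta>0$ is fixed, then
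\[
\Pr\nolimits_{k,\tau}\{y<S_k\le y+\Delta\}=\Delta\,n_k(y)+o(k^{-1/2}).
\]
If $\xi\in d_0+d\Z$ with maximal span $d$, then $\Pr_{k,\tau}\{S_k=y\}=d\,n_k(y)+o(k^{-1/2})$ for $y\in kd_0+d\Z$. Both relations are uniform in $y$ and $\tau$.

We sum these relations with the weights $e^{-\tau(S_k-y)}$, letting $\Delta\to0$ in the first case. This gives, uniformly in $y$ and $\tau$,
\[
g_k(y)\lesssim(1+\tau\sqrt k)^{-1}, \tag{3.3}
\]
\[
g_k(y)=\kappa\,\big(n_k(y)+o(k^{-1/2})\big)\quad\text{as }\tau\sqrt k\to\infty . \tag{3.4}
\]
Here $\kappa=1/\tau$ in the non-lattice case. In the lattice case $\kappa=d\sum e^{-\tau v}\asymp1/\tau$, where the sum is over the positive $v\in kd_0-y+d\Z$.

Using (3.4) for large $h(l)$, and the central limit theorem for bounded $h(l)$, we obtain for admissible $l$
\[
P_l\asymp(1+\tau\sqrt l)^{-1}\phi(\tau)^le^{-\tau x},\qquad\tau=\tau(l). \tag{3.5}
\]
Lemma 3.1, (3.1)--(3.3) and (3.5) then give
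\[
P_{l'}\asymp P_l\quad\text{for }l\le l'\le l+2s(l). \tag{3.6}
\]
By (3.4), this also holds for $l-2s(l)\le l'\le l$ if $h(l)$ is large enough.

Let $I$ be an interval of admissible length $l$. Denote by $F_T(I)$ the increasing event that some high interval $J$ intersects $I$ and satisfies $|J|\le l$ and $|I\setminus J|\ge Ts(l)$.

\medskip\noindent
{\bf Lemma 3.2.} {\it If $h(l)\ge1$ and $T\ge2$, then $\Pr\{S^*(I)>x,\ F_T(I)\}\lesssim e^{-cT}P_l$.}

\medskip\noindent{\it Proof.} By Lemma 3.1 we may replace $S^*(I)$ by $S(I)$. Let $I=(0,l]$, $s=s(l)$ and $\tau=\tau(l)$. By symmetry it suffices to consider intervals $J$ with left end in $[Ts/2,l)$. Such a $J$ lies in $(j,j+l+s]$ for some $j=is<l$, with an integer $i\ge T/2-1$. By Lemma 3.1 again, it suffices to estimate the probability that both $I$ and $(j,j+l+s]$ are high.

On that event $S(j,l]+Y>x$, where $Y=\frac12\big(S(0,j]+S(l,l+j+s]\big)$ is independent of $S(j,l]$. By (3.2) and (3.3), its probability is at most a constant times
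\[
\frac{\phi(\tau)^{l-j}e^{-\tau x}\phi(\tau/2)^{2j+s}}{1+\tau\sqrt{l-j}}
\lesssim(1+\tau\sqrt j)\,e^{-cj\tau^2}P_l .
\]
We used (3.5) and $K(\tau)-2K(\tau/2)\ge c\tau^2$. Since $j\tau^2\asymp i$, summation over $i$ completes the proof. \hfill$\Box$

\medskip\noindent
{\bf Lemma 3.3.} {\it Let $N_r$ be the largest number of pairwise disjoint high windows among $w_1,\dots,w_r$. Then $\E N_r\le\gamma_r/(1-\gamma_r)$.}

\medskip\noindent{\it Proof.} Consider the least right end of a high window among $w_1,\dots,w_r$. The event that it equals $t$ depends only on the $\xi_j$ with $j\le t$ and the $\la_i$ with $i<t$. On this event, $N_r\ge k+1$ requires $k$ disjoint high windows $w_i$ with $t\le i\le r$, and these depend only on the other variables. Hence $\Pr\{N_r\ge k+1\}\le\gamma_r\Pr\{N_r\ge k\}$. \hfill$\Box$

\subsection*{Proof of Theorem 2.1, item i)}

The \emph{box} $Q_{k,j}$ is the set of intervals with length in $B_k$ and left end in $(js_k,(j+1)s_k]$. All of them lie in one interval of length $l_k+2s_k$, which we call the \emph{hull} of the box. The box is \emph{occupied} if it contains a window. This event is independent of the $\xi_j$ and has probability $1-(1-q(B_k))^{s_k}\asymp\min(1,\rho_k)$. By (3.6),
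\[
\frac{\pi_k}{1+\rho_k}\asymp\frac{\min(1,\rho_k)\,P_{l_k}}{s_k}. \tag{3.7}
\]
Apply Lemma 3.1 to the hulls and sum over the boxes. Since $s_k\le m$ whenever $q(B_k)>0$, we get
\[
\gamma_r\le ArV+r\pi_-,\qquad r\ge m . \tag{3.8}
\]
This proves the first inequality in (2.3).

Given $H\ge3$, call the cell $B_k$ \emph{regular} if $h(l_k)\ge H$, and \emph{long} otherwise. By the central limit theorem, $P_l\ge c_H>0$ for $l\ge x^2/(3H)$ and large $x$. Conditioning on the lengths, we find
\[
\gamma_m\ge\tfrac12c_H\min\big(1,\ m\Pr\{\la\ge x^2/(3H)\}\big). \tag{3.9}
\]
The long cells contribute at most $\Pr\{\la\ge x^2/(3H)\}$ to $V$.

Let $V'$ be the contribution of the regular cells to $V$. Fix an integer $T$ for which the bound in Lemma 3.2 is at most $P_l/2$, and put $T'=16T+1$. Then fix $H$ so large that $T's_k\le l_k/2$ for regular cells. It follows that $s_{k-i}\ge s_k/4$ for $0\le i\le\min(k,T')$.

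Keep only the regular cells with $k$ in one residue class modulo $T'$, chosen to carry at least $V'/T'$. For these $k$ keep the boxes with $j\ge0$, $j\in T'\Z$ and $(j+1)s_k\le m$. If $q(B_k)>0$, there are at least $m/(2T's_k)$ of them. In each occupied box that we have kept, choose the window with the least index.

Suppose that two chosen windows $w,w'$ intersect, with $|w'|\le|w|\in B_k$. Then either their left ends or their lengths differ by at least $(T'-1)s_k/4\ge Ts(|w|)$. Therefore the chosen windows $w$ that are high, and for which $F_T(w)$ fails, are pairwise disjoint. Given the lengths, each chosen $w$ has these two properties with probability at least $P_{|w|}/2$. So $\E N_m\gtrsim mV'$ by (3.7).

Lemma 3.3 and (3.9) now give $\gamma_m\gtrsim\min(1,mV)$. Blocks of indices separated by gaps of length $m$ give independent maxima. Hence $\Pr\{M_n\le x\}\le(1-\gamma_m)^{\lfloor n/2m\rfloor}$, and (2.3) follows.

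\subsection*{Proof of Theorem 2.1, item ii)}

The first assertion follows from (2.3). Let $nV$ be bounded. By (3.8), $\gamma_r=O(r/n)$ uniformly in $r\ge m$. Choose $r$ with $m\ll r\ll n$, and divide $[1,n]$ into blocks of length $r$ separated by gaps of length $m$. The probability that a high window starts in a gap or in the remainder is at most $(n/r)\gamma_m+\gamma_{r+m}=o(1)$. Thus
\[
\Pr\{M_n\le x\}=\exp(-n\gamma_r/r)+o(1). \tag{3.10}
\]
Put $\beta=\Pr\{w_0\text{ is an admissible high leader}\}$. It remains to prove that
\[
\beta=\Theta+o(1/n)\qquad\text{and}\qquad\gamma_r/r=\beta+o(1/n). \tag{3.11}
\]
From now on $H$ is a large parameter. We let first $n\to\infty$ and then $H\to\infty$.

\medskip\noindent{\it Long cells.} Since $\gamma_m=O(m/n)$, inequality (3.9) gives, for fixed $H$,
\[
\Pr\{\la\ge x^2/(3H)\}=O(1/n). \tag{3.12}
\]
A neighbour of a window of length $l$ has length at least $l/3$. So a window with length in a long cell has a neighbour with probability $O(m/n)$. Hence the contributions of the long cells to $\beta$ and to $\Theta$ differ by $o(1/n)$. Also, $\la_0$ is independent of $(X_j)_{j\ne0}$, and therefore
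\[
\Pr\{\la_0>x^2/H,\ \text{another high window meets }w_0\}=O(\gamma_{2m+1}/n)=o(1/n). \tag{3.13}
\]

\noindent{\it The first relation in (3.11).} Let $l$ lie in a regular cell $B_k$. Write $\tau,h,R$ for $\tau(l),h(l),R(l)$. By (3.1), $R\asymp l/\sqrt h\asymp\sqrt h\,s_k$. Let $G$ be the event that $w_0$ is a leader.

Given $\la_0=l$, the event $G$ is increasing in $\xi_1,\dots,\xi_l$. So $\Pr_{l,\tau}(G)$ is non-decreasing in the tilt. All neighbours of $w_0$ contain $(R,l-R]$, so $G$ does not depend on the variables in this interval. With $U=S(0,R]+S(l-R,l]$, we therefore have
\[
\Pr\{G,\ X_0>x\mid\la_0=l\}=P_l\,\E_{l,\tau}\Big[1_G\,\frac{g_{l-2R}(x-U)}{g_l(x)}\Big]. \tag{3.14}
\]

We apply (3.3) and (3.4) to this ratio, noting that the numerator and the denominator have the same factor $\kappa$. The ratio is bounded by a constant. On the event
\[
|U-2RK'(\tau)|\le v,\qquad v=\sqrt l\,h^{-1/8},
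\]
it tends to 1 uniformly as $H\to\infty$.

To treat the complementary event, put $t=R^{-1/2}$ and $\tau'=\min(2\tau(l_k),\tau_2)$. Since $t\asymp\tau h^{-1/4}$, we have $0<\tau\pm t\le\tau'$ for large $H$. Also $tv\ge h^{1/8}$. Chebyshev's inequality and the monotonicity in the tilt give
\begin{align*}
\Pr\nolimits_{l,\tau}\{G,\ \pm(U-2RK'(\tau))>v\}
&\le e^{-tv}e^{2R[K(\tau\pm t)-K(\tau)\mp tK'(\tau)]}\Pr\nolimits_{l,\tau\pm t}(G)\\
&\lesssim\exp(-h^{1/8})\Pr\nolimits_{l,\tau'}(G).
\end{align*}
Consequently (3.14) differs from $\theta_lP_l$ by at most $\vep_HP_{l_k}\Pr_{l,\tau'}(G)$, where $\vep_H\to0$ as $H\to\infty$.

The tilt $\tau'$ is the same throughout the cell, so we can sum over $l$. For large $H$, any two windows in one box are neighbours of each other. Hence a box contains at most one leader. If $I$ is the hull of $Q_{k,0}$, then
\begin{align*}
s_k\sum_{l\in B_k}q(l)\Pr\nolimits_{l,\tau'}(G)
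&=\E\sum_{i=1}^{s_k}1\{\la_i\in B_k,\ w_i\text{ is a leader}\}\,e^{\tau'X_i}\phi(\tau')^{-\la_i}\\
&\le\min(1,\rho_k)\,\phi(\tau')^{-l_k}\,\E e^{\tau'S^*(I)}\\
&\le c_0^{-2}\min(1,\rho_k)\,\phi(\tau')^{2s_k}\ \lesssim\ \min(1,\rho_k).
\end{align*}
Here we used Lemma 3.1 and (3.1). By (3.7), the contributions of the regular cells to $\beta$ and to $\Theta$ differ by $O(\vep_HV)=O(\vep_H/n)$. This proves the first relation.

\medskip\noindent{\it The second relation in (3.11).} Suppose that $M_r>x$, and take the least $i\in[1,r]$ with $X_i=M_r$. If $w_i$ is admissible and $m<i\le r-m$, then $w_i$ is a leader. Hence
\[
\gamma_r\le r\beta+r\pi_-+2\gamma_m=r\beta+o(r/n).
\]

For the converse, call an admissible high leader $w$ \emph{spoiled} if it meets another admissible high leader $w'$ with $|w'|\le|w|$. Let $\beta^*$ be the probability that $w_0$ is spoiled. The unspoiled ones are pairwise disjoint, so Lemma 3.3 gives
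\[
r(\beta-\beta^*)\le\gamma_r/(1-\gamma_r)=\gamma_r+o(r/n).
\]
It remains to show that $\beta^*=o(1/n)$. The long cells are covered by (3.13).

Let $w$ be spoiled by $w'$, with $l=|w|$ in a regular cell $B_k$. Suppose that $|w\setminus w'|\le R(l)/2$. Then $|w'|\ge5l/6$, and the definition of $R$ gives $|w\setminus w'|\le R(|w'|)$. So $w$ and $w'$ are neighbours of each other, which is impossible for two leaders.

Thus $|w\setminus w'|>R(l)/2$. If $I$ is the hull of the box containing $w$, then $S^*(I)>x$, and $F_T(I)$ holds with $T=c\sqrt H$. These events are independent of the lengths, and the box contains at most one leader. By Lemma 3.2 and (3.6),
\[
s_k\Pr\{w_0\text{ is spoiled},\ \la_0\in B_k\}\lesssim\min(1,\rho_k)\,e^{-c\sqrt H}P_{l_k}.
\]
Summing over $k$, we get $\beta^*\lesssim e^{-c\sqrt H}V+o(1/n)$. This proves (3.11), and with it item ii).

\subsection*{Proof of Theorem 2.1, item iii)}

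Since $V\le\pi$, relations (3.10), (3.12) and (3.13) are available.

Assume (2.6). There is a sequence $\delta_n\to0$ such that the cells with $\rho_k>\delta_n$ contribute $o(1/n)$ to $\pi$. Replace by $0$ the lengths in these cells and the inadmissible lengths. This changes $n\pi$ and $\Pr\{M_n\le x\}$ by $o(1)$. So we may assume that $\rho_k\le\delta_n$ for all $k$.

Call a high window \emph{crowded} if it meets another high window that is not longer. Fix $T\ge2$, take $H$ large depending on $T$, and let $\la_0=l$ lie in a regular cell. If $w_0$ is crowded, then either $F_T(w_0)$ holds, or
\[
l-Ts(l)<\la_j\le l\quad\text{for some }j\text{ with }0<|j|<Ts(l).
\]
This range of lengths meets $O(T)$ cells, each of mass $O(\delta_n/s(l))$. So the second event has probability $O(T^2\delta_n)$, and it is independent of $X_0$. By Lemma 3.2 and (3.13),
\[
\Pr\{w_0\text{ is crowded}\}\lesssim(e^{-cT}+T^2\delta_n)\pi+o(1/n).
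\]
As $T$ is arbitrary, this probability is $o(1/n)$. The high windows that are not crowded are pairwise disjoint, so Lemma 3.3 gives $\gamma_r\ge r\pi-o(r/n)$. Since $\gamma_r\le r\pi$, sufficiency follows from (3.10).

For necessity, fix a large $H$. Let $N$ be the number of high windows $w_i$ with $1\le i\le2s_k$ and $\la_i\in B_k$, so that $\E N=2s_k\pi_k$. Suppose that $B_k$ is regular. Given $\la_i\in B_k$, another index $j\in[1,2s_k]$ has $\la_j\in B_k$ with probability at least $\frac12\min(1,\rho_k)$.

In that case $|w_i\cap w_j|\ge l_k-2s_k$. Given the lengths, both windows are high with probability at least $c_0^2P_{|w_i\cap w_j|}\gtrsim P_{\la_i}$, by (3.6) and the remark after it. Therefore
\[
\Pr\{N\ge1\}\le\E N-\tfrac12\E[N;N\ge2]\le2s_k\pi_k\big(1-c\min(1,\rho_k)\big).
\]
For long cells we use $\Pr\{N\ge1\}\le\E N$, and note that $\rho_k=O(m/n)$ by (3.12). Covering $[1,r]$ by $\lceil r/2s_k\rceil$ blocks for each $k$, we obtain
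\[
n\gamma_r/r\le n\pi-cn\sum_k\pi_k\min(1,\rho_k)+o(1).
\]
Together with (3.10), this shows that (2.6) is necessary. Theorem 2.1 is proved. \hfill$\Box$

\subsection*{Proof of Theorem 2.2}

Here the relevant lengths are exponentially rare, and a direct argument gives the summable errors needed for item ii). Put $\tau=\tau_*$, $t=K(\tau)$ and $y=\chi'(t)>0$, so that $\tilde\alpha=yK'(\tau)$.

For $\tau'$ near $\tau$ we have $p^{-1}\log\E e^{\tau'X_0}\to\Psi(\tau')$, and $\Psi$ is differentiable and strictly convex there. By the theorem of Plachky and Steinebach \cite{PS}, these properties imply
\[
p^{-1}\log\pi(x)\to\Psi(\tau')-\tau'\Psi'(\tau')\quad\text{whenever }x/p\to\Psi'(\tau').
\]
Hence $b_n/p\to\tilde\alpha$. Also $n\pi(x)=e^{o(p)}$ whenever $x/p\to\tilde\alpha$, which we assume from now on.

For each small $\vep>0$ there is $\delta>0$ such that, for large $n$,
\[
n\Pr\{X_0>x,\ |\la_0-yp|>\vep p\}\le ne^{-\tau x}\E[e^{t\la};|\la-yp|>\vep p]\le e^{-\delta p}, \tag{3.15}
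\]
\[
\Pr\{\la\ge(y-\vep)p\}\le e^{-\delta p}. \tag{3.16}
\]
Both follow from (1.2) by Chebyshev's inequality. The first uses the differentiability of $\chi$ at $t$. The second uses $ty>\chi(t)$, which holds by strict convexity.

Let $I_i$ be the indicator of $\{X_i>x,\ |\la_i-yp|\le\vep p\}$. It is independent of the family of all $I_j$ with $|j-i|>2yp$. Let $W=I_1+\dots+I_{n'}$, where $n'\le n$. The Chen--Stein bound \cite[Theorem 1]{AGG} states that
\[
|\Pr\{W=0\}-e^{-\E W}|\le\sum_{|i-j|\le2yp}\E I_i\,\E I_j+\sum_{0<|i-j|\le2yp}\E I_iI_j .
\]
For $i\ne j$ the variable $\la_j$ is independent of $X_i$, so $\E I_iI_j\le\pi e^{-\delta p}$ by (3.16). Together with (3.15), this gives
\[
\Pr\{\max_{i\le n'}X_i\le x\}=\Pr\{W=0\}+O(e^{-\delta p})=e^{-n'\pi(x)}+O(e^{-\delta p/2}). \tag{3.17}
\]

Relation (3.4) needs no second moment of $\xi$ when the tilt stays in a compact subset of $(0,\tau_+)$. If $|l-yp|\le\vep p$, the solution of $K'(\cdot)=x/l$ is $\tau+O(\vep)$. So (3.2), (3.4) and (3.15) give
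\[
\pi(x+u)/\pi(x)\to e^{-\tau u}
\]
for every fixed $u$, which in the lattice case must be a multiple of the span. In the non-lattice case it follows that $n\pi(b_n+u)\to e^{-\tau u}$. In both cases, iteration gives
\[
n\pi(b_n+u)=\exp\{-(\tau+o(1))u+O(1)\}\quad\text{uniformly for }u=O(\log p). \tag{3.18}
\]
Item i) follows from these relations, (3.17) and monotonicity in $x$.

Let $n_p$ be the largest $n$ with $[C\log n]=p$, and put $b=b_{n_p}$. Then $n_p/n_{p-1}\to e^{1/C}$, and (3.18) gives $b_n=b+O(1)$ for $n_{p-1}<n\le n_p$. Take the windows with lengths $\la_i^{(p)}$ and let $\eta\in(0,1)$. By (3.17) and (3.18),
\begin{align*}
\Pr\{\max_{i\le n_p}X_i>b+(1+\eta)\tau^{-1}\log p\}&\le p^{-1-\eta+o(1)},\\
\Pr\{\max_{i\le n_{p-1}}X_i\le b-\eta\tau^{-1}\log p\}&\le\exp(-p^{\eta+o(1)})+O(e^{-\delta p/2}).
\end{align*}
Both bounds are summable in $p$, and $\log p\sim\log\log n$. So the two limits in item ii) lie in $[0,1/\tau]$ with probability 1. The lower limit equals $0$ by tightness.

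Finally, take $x=b+(1-\eta)\tau^{-1}\log p$ and consider the event that $I_i=1$ for some $i\in(n_{p-1},n_p-2yp]$. For different $p$ these events involve disjoint sets of variables. Their probabilities are $p^{-1+\eta+o(1)}$ by (3.17). By the Borel--Cantelli lemma, infinitely many of them occur. So the upper limit equals $1/\tau$. \hfill$\Box$

\section{Applications to Poisson and heavy-tailed lengths}

Poisson lengths are the ones suggested by sparse random matrices in \cite{K}. For them Theorem 2.1 gives an explicit centering and locates the point where the overlaps begin to matter. Let $\Phi$ be the standard normal distribution function.

\medskip\noindent
{\bf Theorem 4.1.} {\it Assume (1.1) and $\E|\xi|^3<\infty$. Let $\la$ be Poisson with mean $p=o(n)$. Suppose that the equation
\[
p\,\big(\tau\phi'(\tau)-\phi(\tau)+1\big)=\log n
\]
has a root $\tau=\tau_n\in(0,\tau_0]$, where $\tau_0<\tau_+$ is fixed. Suppose also that
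\[
\frac{\log n}{\sqrt p}-\sqrt{2\log\log n}\to z\in[-\infty,+\infty].
\]
Put $b_n'=p\phi'(\tau)-\tau^{-1}\log\big(\tau\sqrt{2\pi p\phi''(\tau)}\big)$. If $\xi$ is non-lattice, then
\[
\Pr\{\tau(M_n-b_n')\le u\}=\exp\{-\Phi(z)e^{-u}\}+o(1). \tag{4.1}
\]
If $\xi=\pm1$ with equal probabilities, then (4.1) holds for bounded $u=u_n$ such that $b_n'+u/\tau$ is an integer, with $e^{-u}$ multiplied by $\tau/(e^\tau-1)$.}

\medskip
Under square roots, $\pi$ denotes the usual constant. For $p=C\log n$ we have $\Phi(z)=1$. The extremal index $\Phi(z)$ falls from 1 to 0 in a narrow range around $p=\log^2n/(2\log\log n)$. Beyond this range, (4.1) only says that $\tau(M_n-b_n')\to-\infty$, and the law of $M_n$ is given by (2.5).

\medskip\noindent{\it Proof.} We have $p\tau^2\asymp\log n$. Let $x=b_n'+u/\tau$, so that $x=p\phi'(\tau)+o(\sqrt p)$. We first compute $\pi(x)$ by Esscher's classical method. Let $q^*$ be the Poisson law with mean $p^*=p\phi(\tau)$. By (3.2),
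\[
nq(l)P_l=e^{-u}\,\tau\sqrt{2\pi p\phi''(\tau)}\;q^*(l)\,g_l(x). \tag{4.2}
\]
For $l=p^*+v\sqrt{p^*}$ with bounded $v$, relation (3.4) gives
\[
g_l(x)\sim\frac{\kappa}{\sqrt{2\pi p^*K''(\tau)}}\exp\Big(-\frac{v^2K'(\tau)^2}{2K''(\tau)}\Big).
\]
By (3.3), the right-hand side of (4.2) is $O(q^*(l))$ for $l\ge p/2$. Its sum over $l<p/2$ tends to zero.

Under $q^*$ the variable $v$ is asymptotically standard normal. Since $\phi\,(K''+K'^2)=\phi''$, we obtain $n\pi(x)\to e^{-u}$ in the non-lattice case. In the Bernoulli case $\kappa$ depends on the parity of $l$, and its two values average to $1/(e^\tau-1)$. This produces the stated factor.

The same computation shows that $v$ is tight under the law $\hat q(l)=q(l)P_l/\pi(x)$. If $\tau\to0$, then $v$ is asymptotically standard normal under $\hat q$ as well. Choose $\tau_1\in(\tau_0,\tau_+)$. Then $x/a\le(1-c)p^*$, and so $n\pi_-\to0$. After truncation of the lengths at any $m$ with $p\ll m\ll n$, condition (2.4) holds.

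Put $\omega=\log n/\sqrt p$. The cell containing a length $l=p^*+O(\sqrt p)$ has size $s\asymp\sqrt p/\omega=\omega^{-2}\log n$. We estimate its parameter $\rho$. Passing to subsequences, we need only consider three cases.

(a) Let $\omega^2/\log\log n\to\infty$, so that $z=+\infty$. Since $p^*-p\asymp\omega\sqrt p$, the Poisson tail bound gives $\rho\le se^{-c\omega^2}\to0$.

(b) Let $1\le\omega=O(\sqrt{\log\log n})$. Then $\omega\tau\to0$. By the third moment assumption,
\[
p^*-p=(1+O(\tau))\log n=(\omega+o(1))\sqrt p .
\]
So $l=p+(\omega+v')\sqrt p$, where $v'$ is asymptotically standard normal under $\hat q$. For bounded $v'$, Stirling's formula gives
\[
\rho\asymp s^2p^{-1/2}e^{-(\omega+v')^2/2}\asymp\omega^{-3}\log n\;e^{-(\omega+v')^2/2}.
\]
Thus, for each $\vep>0$, we have $\rho\to0$ if $z+v'\ge\vep$, and $\rho\to\infty$ if $z+v'\le-\vep$.

(c) Let $\omega<1$, so that $z=-\infty$. Then $l=p+O(\sqrt p)$ and $s\gtrsim\sqrt p$. The mass of the cell is bounded below, and $\rho\to\infty$.

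In all cases there is a sequence $\delta_n\to0$ with the following property. The cells with $\rho_k\le\delta_n$ have $\hat q$-mass $\Phi(z)+o(1)$, and those with $\rho_k\ge1/\delta_n$ have $\hat q$-mass $1-\Phi(z)+o(1)$.

Keep only the lengths in the first group of cells, replacing the others by $0$. Theorem 2.1 iii) shows that the resulting maximum satisfies (4.1). If instead we keep only the other lengths, then $nV\to0$ by (2.1). By (2.3), the probability that one of these windows is high tends to zero. \hfill$\Box$

\medskip
We now turn to the question of \cite{K}. Let $Y>0$ satisfy $\E Y=1$ and $\Pr\{Y>t\}\sim(y_0/t)^\nu$ as $t\to\infty$, where $\nu>1$. For $p=p_n\ge1$ put
\[
\la=\lceil pY\rceil,\qquad L=y_0\,p\,n^{1/\nu}.
\]
Then $\E\la=p+O(1)$, and $\E\la^2=\infty$ if $\nu\le2$.

\medskip\noindent
{\bf Theorem 4.2.} {\it Assume (1.1) and $\sigma^2=\E\xi^2<\infty$.

{\bf i)} If $L=o(n)$, then for $u>0$ and a standard normal variable $Z$,
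\[
\Pr\{M_n\le u\sqrt L\}\to\exp\{-(\sigma/u)^{2\nu}\,\E Z_+^{2\nu}\}.
\]

{\bf ii)} If $n/L\to\mu\in[0,\infty)$, then $M_n/\sqrt L$ converges in law to the finite, strictly positive variable
\[
\sigma\sup_j\,[W(\mu U_j+t_j)-W(\mu U_j)].
\]
Here $(U_j,t_j)$ is a Poisson process on $[0,1]\times(0,\infty)$ with intensity $du\,\nu t^{-\nu-1}dt$, and $W$ is an independent Brownian motion.

Consequently, $M_n/p\to\infty$ in probability if $p=o(n^{1/\nu})$, and $M_n/p\to0$ in probability if $p/n^{1/\nu}\to\infty$.}

\medskip\noindent{\it Proof.} We have $n\Pr\{\la>tL\}\to t^{-\nu}$, and this quantity is $O(t^{-\nu})$ uniformly in $t>0$. Let $x=u\sqrt L$. By (2.7), $n\pi_-\to0$. For admissible $l$, Chebyshev's inequality gives $P_l\le e^{-cx^2/l}=O((l/x^2)^{\nu+1})$. Hence
\[
n\Pr\{X_0>x,\ \la_0\le\vep L\}=O(u^{-2\nu-2}\vep)+o(1). \tag{4.3}
\]
By the central limit theorem, it follows that
\[
n\pi(x)\to\int_0^\infty\Pr\{\sigma\sqrt t\,Z>u\}\,\nu t^{-\nu-1}dt=(\sigma/u)^{2\nu}\,\E Z_+^{2\nu}. \tag{4.4}
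\]

In case i), truncate the lengths at $m$, where $L\ll m\ll n$. A cell containing a length greater than $\vep L$ has $\rho_k\le m\Pr\{\la>\vep L/2\}\to0$. Together with (4.3), this gives (2.6), and Theorem 2.1 iii) applies.

In case ii), the points $(i/n,\la_i/L)$ with $\la_i>\vep L$ converge in law to the finitely many points $(U_j,t_j)$ with $t_j>\vep$. Donsker's theorem gives the joint convergence of the corresponding sums. We let $\vep\to0$ and use (4.3). This proves convergence of the positive parts, and the limit is finite because the integral in (4.4) is finite.

To see that the supremum is positive, condition on the points. The normalized Brownian increments are standard normal, with correlations between $0$ and $\sqrt{t_j/t_i}$ when $t_j\le t_i$. The $t_j$ accumulate at $0$. So for every $k$ we can choose $k$ increments whose correlation matrix is arbitrarily close to the identity. The probability that no increment is positive is therefore at most $2^{-k}$ for every $k$. This proves item ii).

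Every sequence $p_n$ has a subsequence covered by i) or ii). So $M_n/\sqrt L$ is bounded away from $0$ and $\infty$ in probability. The last assertion follows, since $\sqrt L/p=(y_0n^{1/\nu}/p)^{1/2}$. \hfill$\Box$

\medskip
In particular, for these lengths $M_n/p\to\infty$ in probability when $p=C\log n$, for every $C$. So the logarithmic scale is not critical. We have not treated levels outside the Cram\'er range, where a single large summand or the upper end of the support of $\xi$ can determine the maximum.

\end{document}
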